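\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Dead neurons and unequal time constants:\\ associative memory is either dissipative or universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Associative memory and dead neurons,'' Vladimir Fanaskov and Ivan Oseledets showed that the Krotov--Hopfield energy cannot see dead directions, and that these directions do not harm stability when all neurons relax at the same rate. We determine what happens when the rates differ. Every layer with a smooth convex Lagrange function and bounded Hessian obeys a dichotomy. Either the energy is non-increasing for all symmetric weights, or symmetric networks made of this layer and ordinary neurons approximate every smooth flow on an attracting invariant torus. These networks have a single steady state. It minimizes the energy, and almost no trajectory converges to it. Because of their dead directions, softmax and layer normalization fall in the second case under every nonzero mismatch of time constants. In the attention model of Krotov and Hopfield, one mistuned neuron is enough. We also find the tolerance. Bounded trajectories approach steady states whenever the product of the relative mismatch, the activation gain and the norm of the weights is below $1$, and this constant cannot be improved.
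\end{abstract}

\section{Introduction}
An associative memory recalls a pattern by letting a dynamical system settle. For the classical continuous models \cite{hopfield,cg}, settling follows from an energy function, and the argument works for any assignment of time constants to neurons. This matters for a physical memory, since no two cells or amplifiers relax at exactly the same rate.

Krotov and Hopfield \cite{kh} extended the energy to activations that couple the neurons of a layer, such as softmax and normalization. Their construction covers attention \cite{ramsauer} and underlies hierarchical memories \cite{krotov} and energy transformers \cite{et}; see \cite{survey} for a recent survey. It gives each layer one time constant. Krotov \cite{krotov} allows individual time constants and notes a matrix inequality under which the energy still decreases. Failure of this inequality does not by itself rule out another Lyapunov function.

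Fanaskov and Oseledets \cite{fo} observed that the energy is flat along dead directions. They count the shift invariance of softmax as a permanently dead neuron. For equal time constants they showed that dead directions do not affect stability, and they regard unequal time constants as a mild correction \cite[Appendix A]{fo}. They close by asking how much the energy really guarantees.

We show that the answer depends on whether the time constants within a layer are exactly equal. Some weights feed only dead directions. The energy does not contain them, so they can be arbitrarily large. A mismatch turns these weights into an amplifier, and one amplifier suffices to produce any dynamics.

Universal dynamics is known for networks with non-symmetric weights \cite{fn,vakulenko}, and delays are known to make symmetric networks oscillate \cite{mw}. Here the weights are symmetric, the activations are monotone, and there are no delays. Our proofs use the method of realizing vector fields on center manifolds. The closest precedent is the work of Fiedler and Pol\'a\v{c}ik \cite{fp}, who combined this method with pole placement for a reaction--diffusion equation with a nonlocal term.

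The results are arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:mistuned} describes which time constants are compatible with a layer. Neuron-wise activations accept all of them. Softmax and layer normalization accept only equal ones (Proposition~\ref{prop:compatible}).
\item Section~\ref{sec:consequences} contains the main results.
\begin{enumerate}
\item Every incompatible layer is dynamically universal, already in networks with a single steady state (Theorem~\ref{thm:dichotomy}).
\item The attention model is universal when one of its neurons is mistuned by any nonzero amount (Theorem~\ref{thm:attention}).
\end{enumerate}
\item Section~\ref{sec:tolerance} gives a Lyapunov function that survives mistuning up to an asymptotically sharp threshold (Theorem~\ref{thm:tolerance}).
\end{enumerate}

\section{Mistuned layers}
\label{sec:mistuned}
We use the model of \cite{krotov} with a bias, in the notation of \cite{fo}:
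\begin{align}
T\dot y&=Wg(y)-y+b,\label{eq:model}\\
E(y)&=(y-b)^\top g(y)-L(y)-\tfrac12 g(y)^\top Wg(y).\label{eq:energy}
\end{align}
Here $W=W^\top$, $g=\nabla L$, and $T=\diag(\tau_i)$ holds the positive time constants. Neurons are grouped into \emph{layers}, and $L$ is the sum of the Lagrange functions of the layers. Throughout, $L$ is smooth and its Hessian satisfies $0\preceq\Lambda(y)\preceq\ell I$. We call $\ell$ the gain.

A layer is \emph{tuned} if its time constants are equal. An \emph{ordinary neuron} is a one-neuron layer with $g(y)=y$ or $g(y)=\tanh y$. Since $\nabla E=-\Lambda T\dot y$,
\begin{equation}
\dot E=-\tfrac12\,\dot y^\top(\Lambda T+T\Lambda)\,\dot y.\label{eq:dE}
\end{equation}

\begin{example}[weights that the energy does not see]
Softmax has $L(y)=\log\sum_i e^{y_i}$. Layer normalization has $L(y)=(|y-\bar y\mathbf 1|^2+c)^{1/2}$, where $\bar y$ is the mean and $c>0$. In both cases $\ker\Lambda(y)$ is spanned by the all-ones vector $\mathbf 1$, so $\mathbf 1^\top g$ is a constant $\sigma$. For any vector $a$, the substitution
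\[
W\to W+\mathbf 1a^\top+a\mathbf 1^\top,\qquad b\to b-\sigma a
\]
leaves $E$ unchanged and adds $(a^\top g)\,T^{-1}\mathbf 1$ to $\dot y$. In a tuned layer this motion is along the dead direction and never reaches the output. In a mistuned layer $T^{-1}\mathbf 1$ is not dead.
\end{example}

\begin{example}[two neurons oscillate]
\label{ex:two}
Take a softmax layer of two neurons, so that $\ell=1/2$. Let $T=\diag(1-\Delta,1+\Delta)$ with $0<\Delta<1$, put $e_\pm=(1,\pm1)/\sqrt2$, and set
\[
W=2\alpha(e_-e_-^\top-e_+e_+^\top)+2\beta(e_-e_+^\top+e_+e_-^\top),\qquad b=-Wg(0),\qquad 0\le\alpha<1.
\]
The origin is the only steady state and minimizes $E$ (Proposition~\ref{prop:mono} below). The Jacobian there has determinant $(1-\alpha)/(1-\Delta^2)$ and trace $(\alpha+\Delta\beta-2)/(1-\Delta^2)$. So the origin repels when $\Delta\beta>2-\alpha$. Trajectories are bounded, and by the Poincar\'e--Bendixson theorem every other trajectory approaches a periodic orbit.
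\end{example}

\begin{definition}[compatible layer]
A layer is compatible if its Hessian and time constants satisfy $\Lambda(y)T+T\Lambda(y)\succeq0$ for all $y$.
\end{definition}

This is the sufficient condition of \cite{krotov}. By \eqref{eq:dE}, $E$ is non-increasing if all layers are compatible. Dead directions make the condition very restrictive.

\begin{proposition}
\label{prop:compatible}
The following statements hold.
\begin{enumerate}
\item In a compatible layer, $T\ker\Lambda(y)=\ker\Lambda(y)$ for all $y$. In particular, a softmax or normalization layer is compatible if and only if it is tuned.
\item A layer is compatible with every $T$ if and only if each $g_i$ depends on $y_i$ alone.
\end{enumerate}
Proof: Appendix~\ref{app:basic}.
\end{proposition}

The next definition singles out networks whose energy predicts the simplest possible behavior.

\begin{definition}[monostable network]
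A network is monostable if it has a steady state and there is $\rho<1/\ell$ such that $d^\top Wd\le\rho|d|^2$ for all output differences $d=g(y)-g(y')$.
\end{definition}

\begin{proposition}
\label{prop:mono}
A monostable network has exactly one steady state $y^\star$, and
\[
E(y)-E(y^\star)\ge\tfrac12(\ell^{-1}-\rho)\,|g(y)-g(y^\star)|^2 .
\]
If its layers are tuned, every trajectory converges to $y^\star$.

Proof: Appendix~\ref{app:basic}.
\end{proposition}

\section{Consequences of mistuning}
\label{sec:consequences}
We prescribe the desired dynamics by a vector field on the torus $\T^n$. This includes every flow on a bounded region of $\R^n$, such as the Lorenz flow, because the field can be cut off outside the region and extended periodically.

\begin{definition}[simulation]
Let $f$ be a smooth vector field on $\T^n$ and let $\eta>0$. A system simulates $f$ with accuracy $\eta$ if it has an asymptotically stable invariant $C^1$ torus with coordinates $(z,\theta)\in\T^n\times\T$ on which, for some $\epsilon>0$,
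\[
\dot\theta>0,\qquad \frac{dz}{d\theta}=\epsilon\bigl(f(z)+R(z,\theta)\bigr),\qquad \|R\|_{C^1}<\eta .
\]
\end{definition}

The angle $\theta$ is an internal clock, and $z$ is stored in relative phases. The equation holds for all time, and the torus attracts an open set of initial states.

\subsection{General layers}
\begin{theorem}
\label{thm:dichotomy}
Fix a layer together with its time constants. Consider all networks \eqref{eq:model} with symmetric weights that consist of copies of this layer and of ordinary neurons with arbitrary time constants.
\begin{enumerate}
\item If the layer is compatible, then in every such network $E$ is non-increasing and every asymptotically stable compact invariant set contains a steady state. In particular, no such network simulates any vector field.
\item If the layer is not compatible, then for every $n$, $f$ and $\eta$ some such network simulates $f$ with accuracy $\eta$. It can be chosen monostable, with a linearly unstable steady state.
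\end{enumerate}
Proof: Appendix~\ref{app:dichotomy}.
\end{theorem}

In the second case the convergent trajectories form a set of measure zero, by the center-stable manifold theorem. Also, no continuous function decreases strictly along all non-constant trajectories, since it would attain a minimum on the torus. So no other choice of energy can restore the guarantee. Yet by Proposition~\ref{prop:mono}, tuning the layers makes the same weights globally convergent.

Together with Proposition~\ref{prop:compatible}, the theorem classifies the activations that are safe under all time constants. They are exactly the neuron-wise activations of the classical models.

\subsection{Attention}
The construction behind Theorem~\ref{thm:dichotomy} uses many copies of the layer. With a dead direction, one copy can be enough. The attention model of \cite{kh}, with biases, consists of linear feature neurons $v$ and one softmax layer $h$ with stored patterns $\xi_\mu$:
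\begin{equation}
\tau_v\dot v=\sum_\mu p_\mu\xi_\mu-v+b_v,\qquad
\tau_\mu\dot h_\mu=\xi_\mu^\top v-h_\mu+b_\mu,\qquad p=\operatorname{softmax}(h).
\label{eq:attention}
\end{equation}

\begin{theorem}
\label{thm:attention}
Fix $\tau_v>0$ and $\tau>0$ with $\tau\ne1$. Let one softmax neuron have time constant $\tau$ and all others time constant $1$. For every $n$, $f$ and $\eta$ there is a network \eqref{eq:attention} that simulates $f$ with accuracy $\eta$. It can be chosen monostable, with a linearly unstable steady state.

Proof: Appendix~\ref{app:attention}.
\end{theorem}

The patterns in the proof are close to one another and far from the origin. Their large common part drives only the dead direction. The mistuned neuron lets this signal through, which closes a feedback loop of unlimited gain. The small differences between the patterns encode $f$.

\section{Associative memories that tolerate mistuning}
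\label{sec:tolerance}
When the mismatch is small, these constructions need large weights. To see how large, we add to $E$ the squared residual, which appears as the energy $E_3$ in \cite{fo} and is not flat along dead directions.

\begin{theorem}
\label{thm:tolerance}
Let $T_0$ be time constants that tune every layer, and let $\tau_0$ be their minimum. Define the relative mismatch $\Delta=\|T-T_0\|/\tau_0$, and suppose $W\neq0$.
\begin{enumerate}
\item If $\Delta\,\ell\,\|W\|<1$, then the function
\[
V=E+\frac{\tau_0}{2\ell\|W\|^2}\,(Wg-y+b)^\top T^{-1}(Wg-y+b)
\]
satisfies $\dot V\le-c|\dot y|^2$ for some $c>0$. Every bounded trajectory approaches the set of steady states.
\item For every $\Delta\in(0,1)$ and $\vartheta>\sqrt{1+\Delta^2}$ there is a monostable softmax network with $\Delta\,\ell\,\|W\|=\vartheta$ in which every non-constant trajectory approaches a periodic orbit.
\end{enumerate}
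Proof: Appendix~\ref{app:tolerance}.
\end{theorem}

\section{Conclusions}
The energy of a classical Hopfield network constrains the dynamics whatever the time constants are. For softmax and layer normalization, a guarantee valid for all symmetric weights requires exact equality of the time constants in each layer. Without it, an energy with a single memory is consistent with every dynamical system. Dead neurons are the reason, since they hide arbitrarily strong connections from the energy.

Our universal networks are designed, and we give no bound on their size. We do not claim that training produces such weights. Theorem~\ref{thm:tolerance} gives a test that can be applied to any trained network: a relative mismatch below $1/(\ell\|W\|)$ is safe.

\appendix
\section{Proofs of Propositions~\ref{prop:compatible} and~\ref{prop:mono}: compatibility and monostability}
\label{app:basic}
\paragraph{Proposition~\ref{prop:compatible}.} If $\Lambda x=0$, then $x^\top(\Lambda T+T\Lambda)x=0$. This matrix is positive semidefinite, so it annihilates $x$, which gives $\Lambda Tx=0$. Since $T$ is invertible, it maps the kernel onto itself. If the kernel is spanned by $\mathbf 1$, this forces $T$ to be scalar. Tuned layers are clearly compatible.

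For the second part, the principal minors of order two give $4\tau_i\tau_j\Lambda_{ii}\Lambda_{jj}\ge(\tau_i+\tau_j)^2\Lambda_{ij}^2$. Letting $\tau_i\to\infty$ shows $\Lambda_{ij}=0$ for $i\neq j$. Conversely, a diagonal $\Lambda$ is compatible with every $T$. \qed

\paragraph{Proposition~\ref{prop:mono}.} Let $y^\star$ be a steady state and $d=g(y)-g(y^\star)$. Substituting $b=y^\star-Wg(y^\star)$ into \eqref{eq:energy} gives
\[
E(y)-E(y^\star)=\bigl[L(y^\star)-L(y)-g(y)^\top(y^\star-y)\bigr]-\tfrac12d^\top Wd .
\]
For a convex function with $\ell$-Lipschitz gradient the bracket is at least $|d|^2/(2\ell)$. This proves the inequality. Applying it in both directions shows that two steady states have the same output, so they coincide.

If the layers are tuned, $E$ is non-increasing. Hence $g(y(t))$ is bounded, and then so is $y(t)$. On the limit set $E$ is constant, so $\Lambda\dot y=0$ by \eqref{eq:dE}, and $g$ is constant along each orbit in that set. Such an orbit solves $T\dot y=\text{const}-y$ and is bounded for all $t\in\R$. It is therefore the steady state. \qed

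\section{Realization of vector fields by weakly coupled oscillators}
\label{app:realization}
We use the center manifold theorem \cite{carr} and the following persistence theorem \cite{fenichel,hps}. Call a compact invariant manifold without boundary normally attracting if the normal directions contract exponentially and faster than all tangent directions. After a $C^1$-small perturbation of the flow or diffeomorphism, such a manifold persists as a $C^1$-close normally attracting manifold. The latter is the maximal invariant set in a fixed neighborhood.

Let $A$ be a real matrix with an invariant splitting $E_c\oplus E_s$, stable on $E_s$. Suppose that $E_c$ has complex coordinates $a=(a_0,\dots,a_n)$ in which $A$ acts by $\dot a_j=i\omega k_ja_j$. Here $\omega>0$, the $k_j$ are positive integers, and $k_0=1$. Write $\phi\cdot a=(e^{ik_j\phi}a_j)_j$. For a smooth vector field $N$ on $E_c\oplus E_s$ with $a_j$-components $N_j$, define its average on $E_c$ by
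\[
\langle N\rangle_j(a)=\frac1{2\pi}\int_0^{2\pi}e^{-ik_j\phi}N_j(\phi\cdot a)\,d\phi .
\]

\begin{lemma}
\label{lem:real}
Given $f$ and $\eta$, there are a ball $K\subset E_c$, a number $\delta_0>0$, and a smooth field $Y$ on $E_c$ with $Y_j(\phi\cdot a)=e^{ik_j\phi}Y_j(a)$, for which the following holds. If $\|\langle N\rangle-Y\|_{C^1(K)}<\delta_0$, then there are arbitrarily small $\epsilon>0$ such that
\[
\dot x=Ax+\epsilon N(x)
\]
simulates $f$ with accuracy $\eta$ and has a linearly unstable steady state. For each such $\epsilon$, both properties persist under perturbations that are sufficiently $C^1$-small on a large ball.
\end{lemma}

\begin{proof}
Near the torus $\{|a_j|=1\text{ for all }j\}$ use the coordinates $r_j=|a_j|$, $\theta=\arg a_0$, and $z_j=\arg a_j-k_j\theta$ for $j\ge1$. The linear flow changes only $\theta$. Define $Y$ there by
\[
\dot r_j=-\mu(r_j-1),\qquad \dot z=\omega f(z),\qquad \dot\theta=0,
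\]
with $\mu>\omega\sup\|Df\|$. Put $Y(a)=a$ near $0$, and extend by cutoffs that depend only on $r$. The time-one map $\Phi$ of $Y$ has the torus as a normally attracting manifold and $0$ as a hyperbolic repelling fixed point. Let $K$ contain both in its interior.

Cut off $N$ outside a large ball. For small $\epsilon$ there is a center manifold, which is $O(\epsilon)$-close to $E_c$ in $C^2$ and attracts at a rate independent of $\epsilon$. The flow on it is $\dot a=Aa+\epsilon(N_j(a))_j+O(\epsilon^2)$. The linear flow on $E_c$ is periodic. So the standard averaging substitution, which is $O(\epsilon)$-close to the identity, gives
\begin{equation}
\dot a=Aa+\epsilon\langle N\rangle(a)+O(\epsilon^2),\label{eq:avg}
\end{equation}
with the error measured in $C^1$.

Let $1/\epsilon$ be a multiple of $2\pi/\omega$. In the rotating frame one sees that the time-$1/\epsilon$ map of \eqref{eq:avg} differs from $\Phi$ by $O(\delta_0+\epsilon)$ in $C^1$, near the torus and near $0$. For small $\delta_0$ and $\epsilon$ it therefore has a repelling fixed point near $0$ and a normally attracting torus $r=r(z,\theta)$ that is $C^1$-close to $r=1$. The flow commutes with this map, so by local uniqueness it preserves both.

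On the torus, $\dot\theta=\omega+O(\epsilon)$ and $\dot z=\epsilon(\omega f(z)+O(\delta_0+\epsilon))$ in $C^1$. This gives accuracy $\eta$ once $\delta_0$ and $\epsilon$ are small. Tangent vectors grow or decay at rates $O(\epsilon)$, so the torus is also normally attracting in the full space. It persists under small perturbations, and so does the strict bound on $R$. The steady state is hyperbolic and persists as well.
\end{proof}

We also need a standard reduction. Suppose a flow has an invariant affine subspace, and the deviation from it obeys an autonomous stable linear equation. Then a compact invariant set that is asymptotically stable within the subspace is asymptotically stable in the full space. To see this, take a smooth Lyapunov function of the set within the subspace. On the region between any two of its small positive levels, it still decreases when the deviation is small enough, and the deviation tends to zero. We call such a subspace \emph{reducing}.

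\section{Proof of Theorem~\ref{thm:dichotomy}: the dichotomy}
\label{app:dichotomy}
\paragraph{Compatible layers.} The energy is non-increasing by \eqref{eq:dE}. Let $\mathcal M$ be an asymptotically stable compact invariant set, and let $y_0$ minimize $E$ on it. Nearby trajectories approach $\mathcal M$, so $E\ge E(y_0)$ in a neighborhood of $\mathcal M$. The forward orbit of $y_0$ thus consists of local minima of $E$, and $\Lambda T\dot y=-\nabla E=0$ along it. Proposition~\ref{prop:compatible} gives $\Lambda\dot y=0$. Hence $g$ is constant along this orbit, which converges to a steady state in $\mathcal M$.

\medskip
Now let the layer have $m$ neurons and fail to be compatible at a point $y^\circ$. Write $T$ for its time constants and $\Lambda=\Lambda(y^\circ)$.

\paragraph{Step 1: multiplicities.} We may give each layer a positive rational \emph{mass}, which multiplies its output. To realize masses $m_a$, choose an integer $M$ such that all $Mm_a$ are integers. Take $Mm_a$ copies of layer $a$ and couple all copies by the original weights divided by $M$. Copies receive equal inputs, so the subspace on which they agree is reducing. The nonzero eigenvalues of the new weight matrix are those of the block matrix $(\sqrt{m_am_b}\,W_{ab})$.

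Give the mistuned layer mass $\delta^{-2}$ and multiply its rows and its columns of $W$ by $\delta$. This leaves the block matrix unchanged. Write its state as $y^\circ+\delta\tilde y$ and adjust the biases. It then acts as a layer with state $\tilde y$ and activation $\delta^{-1}(g(y^\circ+\delta\tilde y)-g(y^\circ))$. As $\delta\to0$, this tends to $\Lambda\tilde y$ in $C^1$ on balls.

The conclusion of Lemma~\ref{lem:real} is stable under perturbation. So we may use the linear activation $\Lambda y$ for the layer, and arbitrary positive real masses for tanh neurons. The linear layer has transfer matrix $H(s)=\Lambda(I+sT)^{-1}$.

\paragraph{Step 2: an oscillator.} There is $x$ with $x^\top T\Lambda x<0$. Taking $u=Tx$ shows that the open set $\{u:u^\top\Lambda T^{-1}u<0\}$ is nonempty. Also
\[
H(s)-H(s)^\top=s\,(I+sT)^{-1}(T\Lambda-\Lambda T)(I+sT)^{-1}.
\]
The commutator is nonzero, since otherwise $T\Lambda\succeq0$. It is skew, so its rank is at least two. For each $\omega>0$, the real vectors annihilated by $H(i\omega)-H(i\omega)^\top$ therefore form a subspace of codimension at least two. The union of these subspaces is semialgebraic of dimension less than $m$. So we can fix $u$ with
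\begin{equation}
u^\top\Lambda T^{-1}u<0,\qquad H(i\omega)u\ne H(i\omega)^\top u\quad\text{for all }\omega>0.\label{eq:u}
\end{equation}

Add four linear neurons with time constants $1,2,3,4$. For small $\pi_j>0$ put $\hat u=(u,\sqrt{\pi_1},\dots,\sqrt{\pi_4})$, and use the weights $-\kappa\hat u\hat u^\top$ with $\kappa\ge0$. The eigenvalues with $\re s\ge0$ are the zeros of $1+\kappa\chi(s)$, where
\[
\chi(s)=u^\top H(s)u+\sum_{j=1}^4\frac{\pi_j}{1+js}.
\]
For distinct $\omega,\omega'>0$, the map $\pi\mapsto(\chi(i\omega),\chi(i\omega'))$ is a real affine isomorphism from $\R^4$ to $\C^2$. Indeed, the sum has a numerator of degree at most three, so it cannot vanish at four points unless $\pi=0$. By Sard's theorem we can choose $\pi$ so that the positive zeros of $\omega\mapsto\im\chi(i\omega)$ are simple and $\chi$ takes distinct values at them. We also take $\pi$ so small that $\lim_{s\to\infty}s\chi(s)<0$, which \eqref{eq:u} allows.

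The system is stable for $\kappa=0$ and has a positive eigenvalue for large $\kappa$. Zero is never an eigenvalue, because $\chi(0)>0$. At the first $\kappa$ where stability is lost there is thus exactly one pair $\pm i\omega$ on the imaginary axis, and the other eigenvalues are stable. Since $\re\chi'(i\omega)=\frac{d}{d\omega}\im\chi(i\omega)\ne0$ and $ds/d\kappa=1/(\kappa^2\chi')$, this pair is simple and crosses the axis transversally.

The transfer matrix from the input of the layer to its output is now $H-\kappa Huu^\top H/(1+\kappa\chi)$. Its residue at $i\omega$ has the form $xl^\top$, with $x$ and $l$ nonzero multiples of $H(i\omega)u$ and $H(i\omega)^\top u$. These two vectors have the same product with $u^\top$. That product is nonzero, because $\chi(i\omega)$ is real and $\sum_j\pi_j/(1+ij\omega)$ is not. If they were proportional they would be equal, contrary to \eqref{eq:u}. So $x$ and $l$ are linearly independent over $\C$.

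\paragraph{Step 3: an input without back-action.} All neurons added from now on have time constant $1$. Add $m$ linear neurons coupled to the layer by $cI$. Let $X\in\R^{2m}$ collect the outputs of the layer and of these neurons. Add $2m$ more linear neurons coupled to $X$ by $cI$. Their state is $cw$, where
\[
\dot w=X-w,
\]
and they return the input $c^2w$ to the neurons of $X$.

For small $c>0$, transversality lets us adjust $\kappa$ so that there is again one simple imaginary pair $\pm i\omega$, with all other eigenvalues stable. The perturbed vectors $x$ and $l$ remain independent. Eliminating the added neurons shows that the transfer matrix from inputs at $X$ to $X$ has residue $\hat x\hat l^\top$, where
\[
\hat x=(x,\gamma x),\qquad \hat l=(l,\gamma l),\qquad \gamma=\frac{c}{1+i\omega-c^2/(1+i\omega)}\notin\R .
\]
So under an input $J\in\R^{2m}$, the center coordinate obeys $\dot a=i\omega a+\hat l^\top J$. On the center subspace, $w=2\re\bigl(a\hat x/(1+i\omega)\bigr)$.

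The fact that $\gamma$ is not real has two consequences. First, $w$ determines $a$ on the center subspace. Second, a real vector $\nu=(\nu',\nu'')$ acts on $\hat x$ and $\hat l$ through $\nu'+\gamma\nu''$, which is an arbitrary complex vector. By the independence of $x$ and $l$ we can choose $\nu$ with
\[
\nu^\top\hat x=0,\qquad \nu^\top\hat l=1 .
\]
An input along $\nu$ drives the oscillation, while the oscillation has no component along $\nu$.

\paragraph{Step 4: coupling.} Take $n+1$ copies of this oscillator, with $w=(w_0,\dots,w_n)$. This is the setting of Lemma~\ref{lem:real} with all $k_j=1$. Since $w$ determines $a$ on $E_c$, there are smooth functions $G_j(w)$ that equal $2\re Y_j(a)$ on $E_c$. Put
\[
U(w)=\sum_{j}(\nu^\top w_j)\,G_j(w).
\]
On $E_c$ we have $\nu^\top w_j=0$, so $\nabla_{w_j}U=\nu G_j$. The input $\nabla U(w)$ thus produces a field with $N_j=Y_j+\overline{Y_j}$ on $E_c$. Its average is $Y$.

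On any ball, $\nabla U$ can be approximated in $C^1$ by maps of the form
\begin{equation}
\sum_i m_i\,\xi_i\tanh(\xi_i^\top w+b_i)-Qw+b',\qquad m_i>0,\quad Q=Q^\top.\label{eq:ridge}
\end{equation}
To see this, approximate $U$ in $C^2$ by a polynomial and write it as a sum of terms $P(\xi^\top w)$ with $P$ univariate. Adding a multiple of $t^2$ to $P(t)$ makes $P''$ positive on the relevant interval; these additions are collected in $Q$. A positive continuous function on an interval is a uniform limit of positive combinations of the bumps $\operatorname{sech}^2(\alpha t+\beta)$. Integrating once gives \eqref{eq:ridge}.

Fix an approximation whose average is within $\delta_0$ of $Y$, and then take a small $\epsilon$ from Lemma~\ref{lem:real}. We realize $\epsilon$ times \eqref{eq:ridge} with symmetric weights as follows.
\begin{itemize}
\item Couple tanh neurons with masses $\epsilon m_i$ and biases $b_i$ to $X$ by the weights $\xi_i$. The subspace on which their states equal $\xi_i^\top w+b_i$ is reducing.
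\item Replace the coupling $cI$ of the neurons that carry $w$ by $S=(c^2I-\epsilon Q)^{1/2}$. Their state is then $Sw$, and they return $c^2w-\epsilon Qw$.
\item Add the bias $\epsilon b'$.
\end{itemize}
By Lemma~\ref{lem:real} and Step~1 we obtain a network that simulates $f$ and has a linearly unstable steady state. Its block matrix from Step~1 is a sum of the negative semidefinite terms $-\kappa\hat u\hat u^\top$ and a matrix of norm $O(c+\sqrt\epsilon)$. The network is therefore monostable if $c$, and then $\epsilon$, are chosen small. \qed

\section{Proof of Theorem~\ref{thm:attention}: one mistuned neuron}
\label{app:attention}
We first construct a system with scalar feedback that satisfies Lemma~\ref{lem:real}, and then obtain it as a limit of attention networks. Let $\alpha\in\R^r$ have distinct positive entries, and put
\[
C=\frac{\diag(\alpha_j^2)}{r+1}-\frac{\alpha\alpha^\top}{(r+1)^2},\qquad \beta=-\frac{\alpha}{(r+1)^2}.
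\]
The Krylov spaces of $\beta$ under $C$ and under $\diag(\alpha_j^2)$ coincide, so $\beta$ is a cyclic vector for $C$. For $v,w\in\R^r$ and scalars $u,\bar u,\zeta$ consider
\begin{equation}
\begin{aligned}
\tau_v\dot u&=-u+P(w), &\qquad \dot{\bar u}&=u-\bar u, &\qquad \tau\dot\zeta&=-\zeta+(1-\tau)(u-\bar u),\\
\tau_v\dot v&=-v+Cw+\beta\zeta, & \dot w&=v-w.
\end{aligned}
\label{eq:template}
\end{equation}
For $P=0$ and $\|C\|<1$ this linear system is stable.

\paragraph{Step 1: placing the eigenvalues.} Let $P(w)=\varkappa^\top w$ and $\lambda(s)=(1+\tau_vs)(1+s)$. The eigenvalues with $\re s\geq0$ are the zeros of $1-\chi$, where
\[
\chi(s)=\frac{(1-\tau)s}{(1+\tau s)\lambda}\,\varkappa^\top(\lambda I-C)^{-1}\beta
=\chi_0(s)\,\frac{q(1/\lambda)}{\det(I-C/\lambda)},\qquad
\chi_0(s)=\frac{(1-\tau)s}{(1+\tau s)\lambda^2}.
\]
Because $\beta$ is cyclic, the choice of $\varkappa$ makes $q$ any real polynomial of degree less than $r$. The factor $\chi_0$ is not identically zero because $\tau\ne1$.

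Fix $0<\sigma<\min(1,1/\tau,1/\tau_v)$, and let $\Omega=\{\re s\ge-\sigma\}\cup\{\infty\}$. If $\lambda(s)=\lambda(s')$ with $s\neq s'$, then $s+s'=-1-1/\tau_v$. So $1/\lambda$ maps $\Omega$ homeomorphically onto a closed Jordan domain. Mergelyan's theorem now says that every function continuous on $\Omega$, holomorphic inside and real on the real axis is a uniform limit of real polynomials in $1/\lambda$.

Define $\chi_*$ by
\[
1-\chi_*(s)=\prod_{k=1}^{n+1}\frac{s^2+k^2}{(s+k)^2}.
\]
Then $\chi_*(0)=0$ and $\chi_*=O(1/s)$ at infinity. The only zeros of $\chi_0$ in $\Omega$ are a simple one at $0$ and one of order four at infinity. So for small $t>0$, Mergelyan's theorem applies to $\chi_*/(\chi_0\,(1+ts)^3)$. Moreover $\chi_*/(1+ts)^3\to\chi_*$ uniformly on $\Omega$ as $t\to0$. Hence $\chi_0\,q(1/\lambda)$ can be made arbitrarily close to $\chi_*$ on $\Omega$.

Given $q$, fix $r>\max(\deg q,2n+1)$. Take $\alpha$ so small that $|\alpha|<1/4$ and the determinant is uniformly close to $1$. Then add to $q$ a real polynomial of degree at most $2n+1$ so that $\chi(\pm ik)=1$ for $k=1,\dots,n+1$. The interpolation nodes are fixed, so this correction tends to zero with the approximation error. By Rouch\'e's theorem, $1-\chi$ has exactly $2n+2$ zeros in $\Omega$. Thus \eqref{eq:template} has the simple eigenvalues $\pm i,\dots,\pm i(n+1)$, and all others are stable.

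\paragraph{Step 2: the nonlinear feedback.} We are in the setting of Lemma~\ref{lem:real} with $\omega=1$ and $k_j=j+1$. An eigenvector for $s=\pm ik_j$ has nonzero $w$-part, since otherwise it would also be an eigenvector of the stable system with $P=0$. This part is a multiple of $(\lambda(s)I-C)^{-1}\beta$. These $2n+2$ vectors are independent, because the values $\lambda(s)$ are distinct, $\beta$ is cyclic and $r\ge2n+2$. So $w$ determines $a$ on $E_c$.

An additional feedback $G$ contributes $\gamma_jG$ to $\dot a_j$, for some $\gamma_j\in\C$. We have $\gamma_j\neq0$, since otherwise the corresponding left eigenvector would belong to the system with $P=0$. Choose a smooth $G(w)$ that equals
\[
\sum_{j=0}^n2\re\bigl(Y_j(a)/\gamma_j\bigr)
\]
on $E_c$. The harmonics $\pm k_j$ are distinct, so the average of $(\gamma_jG)_j$ is $Y$. The conclusion of Lemma~\ref{lem:real} thus holds for \eqref{eq:template} with $P=\varkappa^\top w+\epsilon G$ and a suitable $\epsilon$. It also holds for a polynomial $P$ that is $C^1$-close to this function. Fix such a polynomial.

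\paragraph{Step 3: exponentials.} Let $Z(w,\zeta)=e^\zeta+\sum_{j=1}^re^{\alpha_jw_j}$. Replace the equations for $u$ and $v$ in \eqref{eq:template} by
\begin{equation}
\tau_v\dot u=-u+\frac{F(w)}{Z},\qquad \tau_v\dot v=-v+\nabla_w\log Z-\frac{\alpha}{r+1},
\label{eq:limit}
\end{equation}
where $F(w)=(r+1)\,\delta\,P(w/\delta)$. The linearization of $\nabla_w\log Z-\alpha/(r+1)$ at the origin is $Cw+\beta\zeta$. So after all variables are divided by $\delta$, this system tends to \eqref{eq:template} in $C^1$ on balls as $\delta\to0$. Fix a small $\delta$.

Next replace each $w_j$ in the polynomial $F$ by $(e^{tw_j}-1)/t$. As $t\to0$ this is a $C^1$-small change on balls, and the number of exponentials does not depend on $t$. We may therefore assume
\[
F(w)=\sum_{\mu}c_\mu e^{\psi_\mu^\top w},\qquad \sum_\mu|\psi_\mu|^2<\tfrac1{16}.
\]
We include in this sum one term with $c_\mu=0$ and $\psi_\mu=0$.

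\paragraph{Step 4: the network.} Take feature neurons $(v_0,v)\in\R\times\R^r$ with bias $(-M^2,-\alpha/(r+1))$, where $M$ is large. Take the following softmax neurons.
\begin{center}
\begin{tabular}{llll}
neuron & pattern & bias & time constant\\ \hline
$h_*$ & $(M^2,\,0)$ & $0$ & $\tau$\\
$h_j$, $1\le j\le r$ & $(M^2,\,\alpha_je_j)$ & $0$ & $1$\\
$h_\mu$ & $(M^2+c_\mu/M,\,\psi_\mu)$ & $-\log M$ & $1$
\end{tabular}
\end{center}
Put $u=M^2v_0$, and consider the affine subspace on which
\[
h_j=\bar u+\alpha_jw_j,\qquad h_\mu=(1+c_\mu M^{-3})\,\bar u+\psi_\mu^\top w-\log M
\]
for some $(\bar u,w)$. The extra term from Step~3 makes $(\bar u,w)$ unique. These neurons all have time constant $1$, and their inputs lie in the same affine space. So the deviation from it decays like $e^{-t}$, and the subspace is reducing. On it $\dot{\bar u}=u-\bar u$ and $\dot w=v-w$.

Put $\zeta=h_*-\bar u$. From $\tau\dot h_*=u-h_*$ we get $\tau\dot\zeta=-\zeta+(1-\tau)(u-\bar u)$. The equation for $v_0$ becomes
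\[
\tau_v\dot u=-u+M\sum_\mu c_\mu p_\mu .
\]
Softmax ignores the common shift $\bar u$. As $M\to\infty$ we therefore have $p_j\to e^{\alpha_jw_j}/Z$ and $Mp_\mu\to e^{\psi_\mu^\top w}/Z$ in $C^1$ on balls. The network on the reducing subspace converges to the system of Step~3. For large $M$ it simulates $f$ and has a linearly unstable steady state.

It remains to check monostability; here $\ell=1$. Let $\Xi$ have as rows the differences between the patterns and the pattern of $h_*$. For large $M$ we have $\|\Xi\|\le1/2$. An output difference $d=(d_v,d_p)$ satisfies $\mathbf 1^\top d_p=0$. Hence $d^\top Wd=2d_p^\top\Xi d_v\le|d|^2/2$. \qed

\section{Proof of Theorem~\ref{thm:tolerance}: the tolerance}
\label{app:tolerance}
Put $q=\dot y$ and $\gamma=\tau_0/(\ell\|W\|^2)$. Then $V=E+\frac\gamma2q^\top Tq$ and $T\dot q=W\Lambda q-q$, so
\[
\dot V=-q^\top T\Lambda q+\gamma\,q^\top W\Lambda q-\gamma|q|^2 .
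\]
Since $T_0$ is scalar on each layer, $q^\top T_0\Lambda q\ge\tau_0\,q^\top\Lambda q\ge(\tau_0/\ell)|\Lambda q|^2$. Therefore
\[
\dot V\le-\frac{\tau_0}{\ell}|\Lambda q|^2+\bigl(\tau_0\Delta+\gamma\|W\|\bigr)|q|\,|\Lambda q|-\gamma|q|^2 .
\]
This quadratic form in $(|\Lambda q|,|q|)$ is negative definite when $\tau_0\Delta+\gamma\|W\|<2\sqrt{\gamma\tau_0/\ell}$. For our $\gamma$, the condition reads $\Delta\ell\|W\|<1$. LaSalle's invariance principle completes the first part.

For the second part take Example~\ref{ex:two} with $T_0=I$. There $\Delta\ell\|W\|=\sqrt{\Delta^2\alpha^2+\Delta^2\beta^2}$. Choose $\Delta\beta=\sqrt{\vartheta^2-\Delta^2\alpha^2}$. As $\alpha\to1$ this tends to a number greater than $1$. So the condition $\Delta\beta>2-\alpha$ holds for some $\alpha<1$. \qed

\end{document}
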